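\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On a short proof of Baranchik-type dominance for spherically symmetric
distributions and balanced loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X$ be spherically symmetric about $\theta\in\mathbb{R}^d$, $d\geq4$.
Hobbad, Marchand and Ouassou \cite{hmo} gave Baranchik-type estimators that dominate $X$
under the losses {\bf (i)} $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$
and {\bf (ii)} $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$, with concave
$\rho$ and $\ell$. We give a short, self-contained proof of both results, with the same
cut-off points. It rests on the observation that the cross term in the risk, conditional
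on $\|X-\theta\|=r$, is non-decreasing in $r$. This {\bf (a)} removes the need for the
monotonicity lemma of Brandwein and Strawderman, or for Anderson's theorem, and
{\bf (b)} shows that under loss {\bf (ii)} the shrinkage function need not be concave.
\end{abstract}

\section{Introduction}

Balanced losses, which go back to Zellner \cite{zellner}, charge an estimate $\delta$ for
its distance to a target estimator as well as for its distance to the parameter. When $X$
has density $f(\|x-\theta\|^2)$ on $\mathbb{R}^d$ and the target is $\delta_0(X)=X$, two
such losses are
\begin{equation}\label{lossrho}
\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2)
\end{equation}
and
\begin{equation}\label{lossell}
\ell\left(\omega\,\|\delta-X\|^2+(1-\omega)\,\|\delta-\theta\|^2\right),
\end{equation}
where $0\leq\omega<1$ and $\rho,\ell\geq0$.

Marchand and Strawderman \cite{ms} improved on $X$ under these losses for scale mixtures
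of normals and completely monotone $\rho'$ and $\ell'$. Hobbad, Marchand and Ouassou
\cite[Theorems 2.1 and 3.1]{hmo} then treated general $f$ and concave $\rho$ and $\ell$,
for $d\geq4$. Their estimators are of Baranchik type \cite{baranchik},
\begin{equation}\label{estimator}
\delta_{a,s}(X)=\left(1-a(1-\omega)\frac{s(\|X\|^2)}{\|X\|^2}\right)X,\qquad a>0,
\end{equation}
where
\begin{equation}\label{conditions}
s:(0,\infty)\to[0,1]\ \text{ is non-decreasing, concave, and not identically zero.}
\end{equation}
Monotonicity and concavity are written $s'\geq0$ and $s''\leq0$ in \cite{hmo}. We assume
no smoothness, and derivatives of concave functions are taken from the right.

Given $\|X-\theta\|=r$, the risk analysis involves a quadratic term, bounded by the mean
$M(r)$ of $s(\|X\|^2)/\|X\|^2$, and a cross term $C(r)$. The proof in \cite{hmo} turns $C(r)$
into an average over a ball, and bounds it below by a multiple of $r^2M(r)$ using results
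on superharmonic functions. To average over $r$, it then needs $r^2M(r)$ to be
non-decreasing. This is the delicate step, since $M$ itself is non-increasing, and it is
imported from Brandwein and Strawderman \cite[pp.~394--395]{bs78}. The shortest related
argument we know is that of \cite{bs91}, as presented for quadratic loss in
\cite[Section 3.1]{bs12}. It takes the corresponding monotonicity for ball averages as a
hypothesis, which is checked for James--Stein estimators by Anderson's theorem.

We show that this step can be left out. The cross term $C$ is itself non-decreasing: the
identity that gives its lower bound, once differentiated, displays $C'$ as a sum of two
non-negative terms. So we apply the covariance inequality to $C$, and not to its lower
bound. The whole proof then uses only the divergence theorem for smooth fields, the
covariance inequality, and a routine smoothing.

The remaining ideas are not new. Bounding a concave loss by a tangent line is the method
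of \cite{bs80}, adapted to balanced losses in \cite{ms}. The use of the divergence theorem
given the radius, followed by the covariance inequality, is as in \cite{bs91}. Parts (a)
and (b) of Lemma \ref{radial} and the first inequality of Lemma \ref{average} occur in the
argument of \cite{hmo}, and our proof of (a) is the usual calculation for sphere means of
a superharmonic function. Our contribution is part (c) and its use.

Section 2 deals with loss (\ref{lossrho}). Section 3 deals with loss (\ref{lossell}) and
ends with an extension to non-concave $s$. Three routine facts are proved in the Appendix,
so that no result of the cited papers is assumed.

\section{Risk analysis for loss
$\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$}

\subsection{Preliminary results and definitions}

The condition on the loss, as in \cite{hmo}, is
\[
\textbf{C1}:\quad \rho(0)=0,\quad 0<\rho'(0)<\infty,\quad \rho\text{ concave}.
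\]
Since $\rho\geq0$ on $[0,\infty)$, it implies $\rho'\geq0$.

Throughout, $d\geq4$ and $\theta$ is fixed. Write $X=\theta+RU$, where $R=\|X-\theta\|$ and
$U$ is uniform on the unit sphere and independent of $R$. Put
\[
\varphi(t)=\frac{s(t)}{t},\qquad g(x)=\varphi(\|x\|^2)\,x .
\]
Then $\delta_{a,s}(X)=X-a(1-\omega)g(X)$, and $\|g(x)\|^2\leq\varphi(\|x\|^2)$ because
$s^2\leq s$. By (\ref{conditions}), $\varphi$ is positive and non-increasing. For $r>0$ let
\[
X_r=\theta+rU,\qquad Q_r=\|X_r\|^2=\|\theta\|^2+r^2+2r\,\theta^\top U,
\]
and define
\[
M(r)=\E\,\varphi(Q_r),\qquad C(r)=r\,\E\big[\varphi(Q_r)\,U^\top X_r\big].
\]
These are the conditional expectations of $\varphi(\|X\|^2)$ and $(X-\theta)^\top g(X)$
given $R=r$. They satisfy $M(r)\leq2/r^2$ and $|C(r)|\leq\sqrt2$ (Lemma \ref{finite}).

\begin{lem}\label{radial}
Let $d\geq4$ and let $s$ satisfy (\ref{conditions}). Then
\begin{enumerate}
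\item[{\bf (a)}] $M$ is non-increasing;
\item[{\bf (b)}] $C(r)\geq\frac{d-2}{d}\,r^2M(r)$ for all $r>0$;
\item[{\bf (c)}] $C$ is non-decreasing.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} All three statements survive pointwise limits, so by Lemma
\ref{smooth} we may take $\varphi$ smooth on $[0,\infty)$. For smooth $h$, the divergence
theorem for the field $h(\|x\|^2)x$ on the ball $\|x-\theta\|\leq r$ reads, in polar
coordinates,
\begin{equation}\label{divergence}
r^{d-1}\,\E\big[h(Q_r)\,U^\top X_r\big]
=\int_0^r\E\big[d\,h(Q_u)+2Q_u\,h'(Q_u)\big]\,u^{d-1}\,du .
\end{equation}
For $h=\varphi'$, the left side is $r^{d-1}M'(r)/2$, while
$d\,\varphi'+2t\varphi''=(d-4)\varphi'+2s''\leq0$. This proves (a). For $h=\varphi$, we have
$d\,\varphi+2t\varphi'=(d-2)\varphi+2s'$, so that
\begin{equation}\label{cross}
r^{d-2}\,C(r)=\int_0^r\big\{(d-2)M(u)+2\,\E\,s'(Q_u)\big\}\,u^{d-1}\,du .
\end{equation}
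Since $M(u)\geq M(r)$ and $s'\geq0$, this proves (b). Finally, differentiate (\ref{cross}) to
get $rC'=(d-2)(r^2M-C)+2r^2\,\E\,s'(Q_r)$. As $U^\top X_r=r+\theta^\top U$, this is
\begin{equation}\label{key}
C'(r)=2r\,\E\,s'(Q_r)-(d-2)\,\E\big[\theta^\top U\,\varphi(Q_r)\big].
\end{equation}
The variable $\theta^\top U$ has mean zero, and $\varphi(Q_r)$ is a non-increasing function of
it. By the covariance inequality (Lemma \ref{covariance}), the last expectation is at most
zero, which proves (c). \qed

\medskip
The next lemma averages over the radius, and serves for both losses.

\begin{lem}\label{average}
In the setting of Lemma \ref{radial}, suppose $\E R^{-2}<\infty$. Let $w\geq0$ be
non-increasing on $(0,\infty)$, with $K=\E\,w(R)$ and $J=\E[w(R)/R^2]$ positive and finite.
Then $A=\E[w(R)M(R)]$ is positive and finite, and
\begin{equation}\label{two}
\E\,M(R)\leq\frac{A}{K},\qquad\quad
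\E[w(R)C(R)]\geq\frac{d-2}{d}\,\frac{K}{J}\,A .
\end{equation}
\end{lem}

\noindent{\bf Proof.} Since $0<M(r)\leq2/r^2$ and $C$ is bounded, we have $A>0$ and all the
expectations are finite. The first inequality is the covariance inequality for the
non-increasing functions $w$ and $M$. For the second, use (b), and then the covariance
inequality for $r^{-2}$ and the non-decreasing function $C(r)$, under the law of $R$
reweighted by $w/K$:
\[
\frac{d-2}{d}\,A\;\leq\;\E\big[w(R)\,R^{-2}\,C(R)\big]\;\leq\;\frac{J}{K}\,\E[w(R)C(R)].
\]
This is the second inequality in (\ref{two}). \qed

\subsection{Dominance finding}

Write $\Delta(\theta)$ for the risk of $\delta_{a,s}(X)$ minus the risk of $X$.

\begin{theorem}[Theorem 2.1 of \cite{hmo}]\label{theoremrho}
Let $X$ have density $f(\|x-\theta\|^2)$ on $\mathbb{R}^d$, $d\geq4$, with $\E_0\|X\|^2$ and
$\E_0\|X\|^{-2}$ finite. Let $\rho$ satisfy {\bf C1}, let $s$ satisfy (\ref{conditions}), and
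set
\[
K=\E_0\,\rho'(\|X\|^2),\qquad J=\E_0\big[\rho'(\|X\|^2)/\|X\|^2\big].
\]
If $K>0$ and
\begin{equation}\label{cutrho}
0<a<\frac{2K^2(d-2)/d}{\{\omega\rho'(0)+(1-\omega)K\}\,J}\,,
\end{equation}
then $\delta_{a,s}(X)$ dominates $X$ under loss (\ref{lossrho}), with $\Delta(\theta)<0$ for
every $\theta$.
\end{theorem}

\noindent The cut-off point is also expressed in \cite{hmo} through a vector $Y$ with density
$(\rho'f)(\|y\|^2)/K$, which presupposes $K>0$. The two forms agree because
$\E\|Y\|^{-2}=J/K$.

\medskip
\noindent{\bf Proof.} As $0\leq\rho'\leq\rho'(0)$, the risk of $X$ and the constants $K$ and $J$
are finite. Thus Lemma \ref{average} applies with $w(r)=\rho'(r^2)$. With $b=a(1-\omega)$,
\[
\|\delta_{a,s}-X\|^2=b^2\|g(X)\|^2,\qquad
\|\delta_{a,s}-\theta\|^2=R^2+b^2\|g(X)\|^2-2b\,(X-\theta)^\top g(X).
\]
Use $\rho(t)\leq\rho(u)+\rho'(u)(t-u)$, with $u=0$ in the first term of the loss and $u=R^2$
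in the second. Conditioning on $R$ and then applying (\ref{two}), we obtain
\begin{align*}
\frac{\Delta(\theta)}{a(1-\omega)^2}
&\leq a\,\omega\rho'(0)\,\E\,M(R)+a(1-\omega)A-2\,\E[w(R)C(R)]\\
&\leq\frac{A}{K}\left(a\,\{\omega\rho'(0)+(1-\omega)K\}-\frac{2(d-2)K^2}{d\,J}\right),
\end{align*}
which is negative by (\ref{cutrho}). \qed

\subsection{Examples and discussion}

The theorem covers the James--Stein choice $s=1$, the choices $s(t)=t/(t+c)$ with $c>0$,
and non-smooth ones such as $s(t)=\min(1,t/c)$. The moment $\E_0\|X\|^2$ served only to make
the risk of $X$ finite.

Dominance also holds when $a$ equals the cut-off point. The proof then gives
$\Delta\leq0$. At $\theta=0$ we have $C(r)=s(r^2)=r^2M(r)$, so the second inequality in
(\ref{two}) is strict and $\Delta(0)<0$.

For $\omega>0$, concavity of $s$ cannot simply be dropped, or weakened to $s''\leq0$ almost
everywhere. Take $X\sim N_d(0,I_d)$, $\rho(t)=\min(t,1)$, $s=\mathbb{I}_{(4,\infty)}$ and any
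$0<a\leq2$. Whenever $\delta_{a,s}(X)\neq X$, both vectors have norm at least $1$. Shrinking
then increases the first term of the loss and leaves the second unchanged, so
$\Delta(0)>0$.

\section{Risk analysis for loss
$\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right)$}

\subsection{Dominance finding}

Here $\ell(0)=0$, $\ell'>0$ and $\ell$ is concave, with $\ell'(0)=\infty$ allowed. This is
condition {\bf C3} of \cite{hmo} without its requirement of a second derivative.

\begin{theorem}[Theorem 3.1 of \cite{hmo}]\label{theoremell}
Let $X$ and $s$ be as in Theorem \ref{theoremrho}, let $\ell$ be as above, and set
\[
K=\E_0\,\ell'\big((1-\omega)\|X\|^2\big),\qquad
J=\E_0\big[\ell'\big((1-\omega)\|X\|^2\big)/\|X\|^2\big].
\]
Then $\delta_{a,s}(X)$ dominates $X$ under loss (\ref{lossell}) whenever
\begin{equation}\label{cutell}
0<a<\frac{2(d-2)}{d}\,\frac{K}{J}\,.
\end{equation}
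\end{theorem}

\noindent The ratio $J/K$ is the quantity written $E_0^\star[\|Z\|^{-2}]$ in \cite{hmo}.

\medskip
\noindent{\bf Proof.} Since $t\,\ell'(t)\leq\ell(t)\leq\ell(1)\max(1,t)$, both $K$ and the risk of
$X$ are finite. So is $J$, or else (\ref{cutell}) is empty. Thus Lemma \ref{average} applies
with $w(r)=\ell'((1-\omega)r^2)$. For $\delta=\delta_{a,s}(X)$, the argument of $\ell$ in
(\ref{lossell}) is
\[
(1-\omega)R^2+a(1-\omega)^2\big\{a\|g(X)\|^2-2(X-\theta)^\top g(X)\big\}.
\]
The tangent line to $\ell$ at $(1-\omega)R^2$ and the second inequality in (\ref{two}) give
\begin{equation}\label{riskell}
\frac{\Delta(\theta)}{a(1-\omega)^2}\leq aA-2\,\E[w(R)C(R)]
\leq A\left(a-\frac{2(d-2)K}{d\,J}\right),
\end{equation}
which is negative by (\ref{cutell}). \qed

\subsection{Examples and discussion}

Both theorems of \cite{hmo} are now proved. Under loss (\ref{lossell}), the same method also
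handles choices such as $s(t)=t^2/(1+t^2)$ and $s=\mathbb{I}_{(c,\infty)}$. The earlier results
we know with cut-off points of this kind ask that $s$ be concave, or at least that $s(t)/t$
be non-increasing (see \cite{bs78}, \cite[Section 3]{bs12} and \cite{ms}).

\begin{theorem}
Theorem \ref{theoremell} remains true for every non-decreasing $s:(0,\infty)\to[0,1]$ that is
not identically zero.
\end{theorem}

\noindent{\bf Proof.} Changing $s$ on a countable set does not affect the risk, so take $s$
right-continuous, and put $s(0)=0$. Inequality (\ref{riskell}) relies only on parts (b) and
(c) of Lemma \ref{radial}. Moreover $A\geq0$, with $A>0$ for large $\|\theta\|$. It is therefore
enough to verify (b) and (c). Let $\lambda=\|\theta\|$.

For (b), set $t_0=\lambda^2+(1-4/d)r^2$, so that
$r\,U^\top X_r-\frac{d-2}{d}r^2=(Q_r-t_0)/2$. As $s$ is non-decreasing,
\[
2\Big\{C(r)-\frac{d-2}{d}\,r^2M(r)\Big\}
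=\E\Big[s(Q_r)\Big(1-\frac{t_0}{Q_r}\Big)\Big]
\geq s(t_0)\,\E\Big[1-\frac{t_0}{Q_r}\Big]\geq0,
\]
where the last inequality is Lemma \ref{radial}(b) for $s=1$.

For (c), Lemma \ref{smooth} again lets us take $\varphi$ smooth, and (\ref{key}) still holds.
Write $\theta^\top U=\lambda T$, where $T$ has density proportional to $(1-t^2)^{(d-3)/2}$ on
$(-1,1)$. Integration by parts gives
\[
(d-1)\,\E\big[\lambda T\,\varphi(Q_r)\big]
=2r\,\E\big[\lambda^2(1-T^2)\,\varphi'(Q_r)\big]\leq2r\,\E\,s'(Q_r),
\]
because $\varphi'(t)\leq s'(t)/t$, $s'\geq0$ and $\lambda^2(1-T^2)\leq Q_r$. By (\ref{key}),
$C'(r)\geq\frac{2r}{d-1}\,\E\,s'(Q_r)\geq0$. \qed

\section{Concluding remarks}

Both dominance results of \cite{hmo} follow from the three properties in Lemma \ref{radial},
and all three come from the single identity (\ref{divergence}). The saving comes from keeping
the cross term intact until the radius has been averaged out. The argument also locates the
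role of the concavity of $s$: it is needed only for the monotonicity of $M$, which controls the
term $\omega\rho(\|\delta-X\|^2)$ of loss (\ref{lossrho}).

\section{Appendix}

\begin{lem}[Chebyshev's covariance inequality]\label{covariance}
Let $Z$ be a real random variable, with $p(Z)$, $q(Z)$ and their product integrable. If $p$
and $q$ are monotone in the same direction, then $\E[p(Z)q(Z)]\geq\E\,p(Z)\,\E\,q(Z)$. If they
are monotone in opposite directions, the inequality is reversed.
\end{lem}

\noindent{\bf Proof.} For an independent copy $Z'$ of $Z$, the product
$\{p(Z)-p(Z')\}\{q(Z)-q(Z')\}$ is non-negative in the first case and non-positive in the
second. Take its expectation. \qed

\begin{lem}\label{finite}
For $d\geq4$, $\E\,Q_r^{-1}\leq2/r^2$. Hence, if $0\leq s\leq1$, the expectations defining $M$ and
$C$ converge absolutely, with $M(r)\leq2/r^2$ and $|C(r)|\leq r\,\E\,Q_r^{-1/2}\leq\sqrt2$.
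\end{lem}

\noindent{\bf Proof.} Taking $\theta$ along the first axis, $Q_r\geq r^2(1-U_1^2)$. The variable
$1-U_1^2$ is Beta$(\frac{d-1}{2},\frac12)$, so its reciprocal has mean $(d-2)/(d-3)\leq2$. \qed

\begin{lem}\label{smooth}
Let $d\geq4$, and let $s:(0,\infty)\to[0,1]$ be non-decreasing and right-continuous. There are
smooth functions $\varphi_n$ on $[0,\infty)$ such that $s_n(t)=t\varphi_n(t)$ is non-decreasing,
takes values in $[0,1]$, and is concave if $s$ is, and such that the corresponding $M_n$ and
$C_n$ converge pointwise to $M$ and $C$.
\end{lem}

\noindent{\bf Proof.} Let $\varphi_n(t)=\E\,\varphi(t+V_n)$, where $V_n$ has a smooth density
supported in $[1/n,2/n]$. Then $\varphi_n$ is smooth on $[0,\infty)$, $0\leq\varphi_n(t)\leq1/t$,
and $\varphi_n\to\varphi$ on $(0,\infty)$. Lemma \ref{finite} and dominated convergence give
$M_n\to M$ and $C_n\to C$.

If $t^jh(t)$ is non-negative and non-decreasing, with $j>0$, then so is $t^jh(t+v)$ for $v>0$,
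because $t/(t+v)$ increases. With $j=1$ and $h=\varphi$, this shows that $s_n$ is
non-decreasing. For concave $s$, it also applies with $j=2$ and $h=-\varphi'$, since
$-t^2\varphi'(t)=s(t)-ts'(t)$ is the intercept of the tangent to $s$ at $t$. Therefore
$t\,s_n''=(t^2\varphi_n')'\leq0$. \qed

\end{document}
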